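# Privatizing First: When Every Fair Optimum Must Transfer, Equalized Odds Costs Query Release and Equal Opportunity Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cummings, Gupta, Kimpara and Morgenstern suggest releasing private synthetic data and then training a fair classifier on it. We study how many records this takes. There are two groups, and a classifier mixes, separately in each group, rules from a finite class $\mathcal C$ containing the constants. We require only that every exact minimizer of error plus unfairness on the synthetic data be nearly optimal on the population.

For equal opportunity, predictive equality or demographic parity alone, $O(\log|\mathcal C|)$ records suffice when the other parameters are fixed, whatever the size of the data universe. For equalized odds, accuracy parity, and every other combination of these criteria, the task is equivalent to privately estimating the means of all rules in $\mathcal C$, up to constants and the cost of one more query. The gap can be exponential. All bounds are information-theoretic.

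## 1 Preliminaries

Cummings et al. [CGKM] learn a private and approximately fair classifier by running the exponential mechanism on the sum of error and unfairness. The cost is logarithmic in the size of the class, and they note that other definitions of fairness should change it only by a constant factor. Their Section 7 proposes the opposite order: privatize the data first, for example with SmallDB [BLR], and train afterwards.

SmallDB preserves the statistics of every rule, and pays an extra factor logarithmic in the size of the universe. Training appears to need much less, since only the classifier that is finally chosen has to behave well. We show that whether this saving is real depends on the definition of fairness.

Let $\mathcal U$ be a finite feature set. A record $(y,x,a)\in\{0,1\}\times\mathcal U\times\{0,1\}$ holds a label, features and a protected attribute. A *cell* is a pair $(y,a)$, and $D_{ya}$ is its mass under a distribution $D$. We identify a database with its empirical distribution. Throughout, $0<\epsilon\le1$, and the population has all four cell masses at least a known $p\in(0,1/8]$.

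**Definition 1 (Differential privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal A(Z)\in S]\le e^\epsilon\Pr[\mathcal A(Z')\in S]+\delta$ for every event $S$ whenever $Z,Z'$ differ in one record. When $\delta=0$ we call it $\epsilon$-private.

**Definition 2 (Hypotheses).** Fix a class $\mathcal C\subseteq\{0,1\}^{\mathcal U}$ of *rules* that contains the constants $\mathbf 0,\mathbf 1$ and some non-constant rule. Let $\mathcal H=\operatorname{conv}(\mathcal C)\times\operatorname{conv}(\mathcal C)$. The hypothesis $h=(h_0,h_1)$ predicts 1 with probability $h(x,a)=h_a(x)$.

This class includes the label-flipping classifiers of [HPS].

**Definition 3 (Fairness criteria).** With $\pi_a=\Pr[y=1\mid a]$, the four rates of $h$ in group $a$ are

$$\mathrm{TPR}_a=\mathbb E[h\mid y=1,a],\qquad \mathrm{SEL}_a=\pi_a\mathrm{TPR}_a+(1-\pi_a)\mathrm{FPR}_a,$$
$$\mathrm{FPR}_a=\mathbb E[h\mid y=0,a],\qquad \mathrm{ERR}_a=\pi_a(1-\mathrm{TPR}_a)+(1-\pi_a)\mathrm{FPR}_a.$$

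A *criterion* is a nonempty set $T$ of these rates. Under a distribution $D$, put

$$\ell(h)=\sum_a\Pr[a]\,\mathrm{ERR}_a,\qquad \Gamma(h)=\max_{R\in T}|R_0-R_1|,\qquad u(D,h)=\ell(h)+\Gamma(h).$$

Let $\mathrm{OPT}=\min_{\mathcal H}u(D,\cdot)$. We call $h$ *$\alpha$-optimal* if $u(D,h)\le\mathrm{OPT}+\alpha$.

The objective $u$ is that of [CGKM]. There are fifteen criteria. We call three of them *loose*: equal opportunity $\{\mathrm{TPR}\}$, predictive equality $\{\mathrm{FPR}\}$, and demographic parity $\{\mathrm{SEL}\}$. The other twelve are *rigid*. They include equalized odds $\{\mathrm{TPR},\mathrm{FPR}\}$ and accuracy parity $\{\mathrm{ERR}\}$. When $\pi_a=1/2$, the rigid criteria are exactly those whose rates determine the group's error.

For the two main criteria, minimizing $u$ is the same as the usual constrained training. The Appendix proves this.

**Lemma 1.** For equal opportunity and equalized odds, on any distribution with four cells of positive mass, the minimizers of $u$ are exactly the hypotheses of least error among those with $\Gamma=0$.

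**Definition 4 (Privatizing first).** A database $\tilde Z$ with four nonempty cells is *$\alpha$-valid* for $D$ if every minimizer of $u(\tilde Z,\cdot)$ over $\mathcal H$ is $\alpha$-optimal on $D$. Let $\mathrm{SYN}_T(\alpha)$ be the least $n$ such that some $(\epsilon,\delta)$-private algorithm, given $n$ independent records from any population $D$, outputs an $\alpha$-valid database with probability at least $3/4$.

The algorithm knows $\mathcal C$ and $T$. Its output need not resemble the real data in any other way.

**Definition 5 (Query release).** Write $P(f)=\mathbb E_{x\sim P}f(x)$. Let $\mathrm{QR}(\alpha)$ be the least $m$ such that some $(\epsilon,\delta)$-private algorithm, given $m$ independent draws from any $P$ on $\mathcal U$, estimates all $P(f)$, $f\in\mathcal C$, simultaneously to within $\alpha$ with probability at least $2/3$.

Section 2 shows that rigid criteria cost as much as query release. Section 3 shows that loose criteria can be served at the cost of the exponential mechanism. Section 4 treats trainers that break ties at random or by a known rule.

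## 2 Privatizing first for equalized odds is as hard as query release

**Theorem 1.** There is an absolute constant $C$ such that, for every class as in Definition 2, every rigid $T$, every $\delta\ge0$ and every $0<\alpha\le1/600$,

$$\mathrm{QR}(8000\alpha)\le\big\lceil p\cdot\mathrm{SYN}_T(\alpha)\big\rceil,$$
$$\mathrm{SYN}_T(\alpha)\le\frac Cp\left(\mathrm{QR}(\alpha/C)+\frac1{\alpha^2}+\frac1{\alpha\epsilon}\right).$$

The main content is the first inequality. A curator might hope to learn one good classifier and then fabricate data on which it is the only optimum. We give populations on which this cannot be done. Fairness forces the classifier in one group to be less accurate than it could be, in a way that requires mixing rules of several types. Every rule then occurs with substantial weight in some synthetic optimum, and these weights reveal its mean.

### 2.1 The hard populations

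Fix $f^*\in\mathcal C$ and $x^+,x^-\in\mathcal U$ with $f^*(x^+)=1$ and $f^*(x^-)=0$. Write $[x]$ for the point mass at $x$. For a distribution $P$ on $\mathcal U$, define $D_P$ as follows.

| Cell $(y,a)$ | Mass | Distribution of $x$ |
|---|---|---|
| $(1,0)$ | $\frac12-p$ | $\frac35[x^+]+\frac25[x^-]$ |
| $(0,0)$ | $\frac12-p$ | $\frac15[x^+]+\frac45[x^-]$ |
| $(1,1)$ | $p$ | $\frac{19}{20}[x^+]+\frac1{20}P$ |
| $(0,1)$ | $p$ | $[x^-]$ |

Let $J_a=\mathrm{TPR}_a-\mathrm{FPR}_a$. Under $D_P$,

$$J_1=\tfrac{19}{20}h_1(x^+)+\tfrac1{20}P(h_1)-h_1(x^-).\tag{1}$$

**Lemma 2.** Let $T$ be rigid and let $h$ be $\alpha$-optimal on $D_P$. Then $|J_1-2/5|\le10\alpha$. If $|T|\ge2$, then also $|\mathrm{FPR}_1-1/5|\le10\alpha$.

**Proof.** Consider the hypothesis $(f^*,\lambda f^*+\frac15\mathbf 1)$ with $\lambda=8/(19+P(f^*))$. It lies in $\mathcal H$ because $\lambda<4/5$. Both groups have $\mathrm{TPR}=3/5$, $\mathrm{FPR}=1/5$ and $\pi_a=1/2$, so all four rates agree. Hence $\mathrm{OPT}\le3/10$.

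For any hypothesis, each group satisfies

$$J=\mathrm{TPR}-\mathrm{FPR}=1-2\,\mathrm{ERR}=2(\mathrm{TPR}-\mathrm{SEL})=2(\mathrm{SEL}-\mathrm{FPR}),$$
$$\mathrm{FPR}=2\,\mathrm{SEL}-\mathrm{TPR}=2\,\mathrm{ERR}+\mathrm{TPR}-1=\mathrm{SEL}+\mathrm{ERR}-\tfrac12.$$

So $|J_1-J_0|\le4\Gamma$ for every rigid $T$, and $|\mathrm{FPR}_1-\mathrm{FPR}_0|\le3\Gamma$ when $|T|\ge2$.

Put $\sigma=(1-h_0(x^+))+h_0(x^-)\ge0$. Then $J_0=\frac25(1-\sigma)$ and $|\mathrm{FPR}_0-\frac15|\le\frac45\sigma$. Since $p\le1/8$,

$$u(D_P,h)=\frac{1-J_0}2-p(J_1-J_0)+\Gamma\ \ge\ \frac3{10}+\frac\sigma5+\frac\Gamma2.$$

Thus $\sigma\le5\alpha$ and $\Gamma\le2\alpha$. The two deviations in the statement are therefore at most $2\alpha+8\alpha$ and $4\alpha+6\alpha$. $\square$

We partition $\mathcal C$ into $r+1$ *types*. In all cases,

$$K_1=\{f:f(x^+)=1,\ f(x^-)=0\}.$$

- If $T=\{\mathrm{ERR}\}$, let $r=1$ and $K_0=\mathcal C\setminus K_1$.
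- If $|T|\ge2$, let $r=2$, $K_0=\{f:f(x^+)=f(x^-)=0\}$ and $K_2=\{f:f(x^-)=1\}$.

Thus $\mathbf 0\in K_0$ and $f^*\in K_1$, and $\mathbf 1\in K_2$ when $r=2$.

**Lemma 3.** Let $T$ be rigid, let $\alpha\le1/600$, and let $h$ be $\alpha$-optimal on $D_P$. Every distribution $\mu$ on $\mathcal C$ with mean $h_1$ gives mass at least $1/3$ to $K_1$ and at least $1/10$ to each type.

**Proof.** Let $w_{ij}=\mu\{f:f(x^+)=i,\ f(x^-)=j\}$. By (1), the quantity $w_{10}-w_{01}=h_1(x^+)-h_1(x^-)$ is within $1/20$ of $J_1$. Lemma 2 and $10\alpha\le1/60$ give

$$\tfrac13\le w_{10}-w_{01}\le\tfrac7{15}.$$

In particular $\mu(K_1)=w_{10}\ge1/3$.

If $r=1$, then $w_{01}\le1-w_{10}$ gives $w_{10}\le11/15$, so $\mu(K_0)\ge4/15$.

If $r=2$, then $\mu(K_2)=\mathrm{FPR}_1\in[\frac{11}{60},\frac{13}{60}]$. Since $w_{01}\le\mu(K_2)$, we get $w_{10}\le\frac{41}{60}$. Hence $\mu(K_0)\ge1-\frac{41}{60}-\frac{13}{60}=\frac1{10}$. $\square$

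### 2.2 Reading the queries off a valid database

A *transversal* is a set containing exactly one rule of each type. The next lemma assumes nothing about the map $\varphi$, which is why it applies to arbitrary synthetic data.

**Lemma 4 (Exchange).** Let $\varphi:\mathcal C\to\mathbb R^r$ and $v\in\operatorname{conv}\varphi(\mathcal C)$. Let $F$ be the set of distributions $\mu$ on $\mathcal C$ with $\mathbb E_\mu\varphi=v$. Suppose every member of $F$ gives positive mass to all $r+1$ types. Then every transversal is the support of a member of $F$.

**Proof.** By Carathéodory's theorem, some member of $F$ has at most $r+1$ atoms. Its support must be a transversal. It now suffices to show that any member of a supporting transversal can be replaced by any rule of the same type.

Let $\mu\in F$ have support equal to a transversal $\{f_0,\dots,f_r\}$. The points $\varphi(f_i)$ are affinely independent. Otherwise Carathéodory's theorem, applied in their affine hull, would give a member of $F$ with at most $r$ atoms.

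Take a rule $f$ outside the support, and write $\varphi(f)=\sum_ib_i\varphi(f_i)$ with $\sum_ib_i=1$. Set

$$t=\min_{i:\,b_i>0}\frac{\mu(f_i)}{b_i}>0,\qquad \mu'=t[f]+\sum_i\big(\mu(f_i)-tb_i\big)[f_i].\tag{2}$$

Then $\mu'\in F$, and $\mu'$ omits some $f_i$. Since $\mu'$ gives positive mass to every type, it omits exactly the $f_i$ whose type is that of $f$. $\square$

**Lemma 5 (Decoding).** Let $T$ be rigid and $\alpha\le1/600$. There is a procedure, not depending on $P$, that takes any database $\alpha$-valid for $D_P$ and returns every $P(f)$, $f\in\mathcal C$, to within $8000\alpha$.

**Proof.** Compute a minimizer $(h_0,h_1)$ of $u(\tilde Z,\cdot)$. For $q\in\operatorname{conv}(\mathcal C)$, define $\varphi(q)$ from the rates of $q$ in group 1 *of the synthetic database*:

$$\varphi(q)=\mathrm{ERR}_1\ \text{ if }r=1,\qquad \varphi(q)=(\mathrm{TPR}_1,\mathrm{FPR}_1)\ \text{ if }r=2.$$

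Let $v=\varphi(h_1)$ and form the set $F$ of Lemma 4.

The map $\varphi$ is affine, and $u(\tilde Z,(h_0,q))$ depends on $q$ only through $\varphi(q)$. So if $\mu\in F$ has mean $q$, then $(h_0,q)$ is another synthetic minimizer. By validity it is $\alpha$-optimal on $D_P$. Lemma 3 therefore applies to every member of $F$, and Lemma 4 shows that every transversal supports one.

Define $E(q)=8-19q(x^+)+20q(x^-)$, which does not involve $P$. By (1) and Lemma 2, the mean $q$ of any member of $F$ satisfies

$$|P(q)-E(q)|\le200\alpha.\tag{3}$$

*Case 1: $f\in K_1$.* Find $\mu\in F$ supported on $\{\mathbf 0,f\}$ if $r=1$, or on $\{\mathbf 0,f,\mathbf 1\}$ if $r=2$. Its mean satisfies $P(q)=\mu(f)P(f)+\mu(\mathbf 1)$. Return

$$\frac{E(q)-\mu(\mathbf 1)}{\mu(f)}.\tag{4}$$

Since $\mu(f)\ge1/3$, the error is at most $600\alpha$.

*Case 2: $f\notin K_1$.* The means of the constants are known, so assume $f$ is not constant. In the transversal used for $f^*$, replace the constant of the same type as $f$ by $f$. Find $\mu\in F$ with this support. Then

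$$P(q)=\mu(f)P(f)+\mu(f^*)P(f^*)+\mu(\mathbf 1).$$

Substitute $E(q)$ for $P(q)$ and the Case 1 estimate for $P(f^*)$, and solve for $P(f)$. Since $\mu(f)\ge1/10$, the error is at most $10(200\alpha+600\alpha)$. $\square$

### 2.3 Proof of Theorem 1

*Lower bound.* Let $\mathcal A$ attain $n=\mathrm{SYN}_T(\alpha)$, and suppose we hold $m=\lceil pn\rceil$ draws from $P$. Generate $n$ records from $D_P$, using the next unused draw whenever a record calls for $P$. If the draws run out, use $x^+$. The expected number of calls is $pn/20$, so they run out with probability at most $1/20$.

Run $\mathcal A$ and decode by Lemma 5, returning zeros if a step of the decoding is impossible. This succeeds with probability at least $3/4-1/20>2/3$. For each outcome of the coins used to generate the records, one draw affects at most one record. So the algorithm is $(\epsilon,\delta)$-private.

*Upper bound.* Let $\alpha'$ be a small constant multiple of $\alpha$. Take a query release algorithm of accuracy $\alpha'$. Coordinatewise medians over a constant number of disjoint samples reduce its failure probability to $1/50$, using $m=O(\mathrm{QR}(\alpha'))$ draws. We also shuffle its input, so that it depends only on the multiset of draws.

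Split the records into five blocks, each of size $O\big((m+1/\alpha'^2+1/(\alpha'\epsilon))/p\big)$.

- Assign one block to each cell. Run query release on the first $m$ records of that block that lie in that cell, padding with a fixed point if there are fewer. Changing one record changes this multiset by at most one replacement.
- On the fifth block, release the four cell counts with Laplace noise of scale $2/\epsilon$.

The blocks are disjoint, so the whole release is $(\epsilon,\delta)$-private. By Chernoff and Laplace tail bounds, with probability at least $3/4$ no padding occurs, all within-cell means are estimated to within $\alpha'$, and all cell masses are within a factor $1\pm\alpha'$ of their estimates.

Output any database that agrees with these estimates to within twice these tolerances, or a fixed database if there is none. On the good event, a close rational approximation of $D$ qualifies. Any qualifying $\tilde Z$ has all true and false positive rates within $3\alpha'$ of those of $D$, uniformly over $\mathcal H$. It also has each $\pi_a$ and $\Pr[a]$ within $O(\alpha')$. Thus $|u(\tilde Z,h)-u(D,h)|\le\alpha/2$ for all $h$, and $\tilde Z$ is $\alpha$-valid. $\square$

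### 2.4 SmallDB cannot be improved in its dependence on the class and the universe

For $b\ge1$ and $d\ge4$, let $\mathcal U=\{1,\dots,b\}\times\{0,1\}^d$. Let $\mathcal C_{b,d}$ consist of the constants and the rules

$$f_{S,i}(j,x)=\mathbb 1[j\in S]\,x_i,\qquad S\subseteq\{1,\dots,b\},\quad 1\le i\le d.$$

In particular, $\mathcal C_{1,d}=\{\mathbf 0,\mathbf 1,x_1,\dots,x_d\}$.

**Corollary 1.** Let $T$ be rigid, $\delta=0$, and $\alpha$ at most a small absolute constant. For $\mathcal C_{b,d}$,

$$\mathrm{SYN}_T(\alpha)=\Omega\!\left(\frac{bd}{p\alpha\epsilon}\right).$$

**Proof.** We use a standard packing argument [HT]. A Hamming ball of radius $bd/10$ in $\{0,1\}^{b\times d}$ has at most $2^{bd/2}$ points. So greedy selection gives a code of at least $2^{bd/2}$ matrices at pairwise distance greater than $bd/10$. For a codeword $X$ with rows $X_j$, and for $0<\rho\le1$, put

$$P_X=(1-\rho)[(1,0^d)]+\frac\rho b\sum_j[(j,X_j)].$$

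Suppose an $\epsilon$-private algorithm identifies each codeword $X$ from $m$ draws of $P_X$ with probability $2/3$. With probability at least $9/10$, the sample differs from the constant sample $(1,0^d)^m$ in at most $10\rho m$ places. By group privacy, on the constant sample the algorithm outputs each $X$ with probability at least $\frac12e^{-10\rho m\epsilon}$. Summing over the code gives

$$m=\Omega\big(bd/(\rho\epsilon)\big).\tag{5}$$

Now set $\alpha'=8000\alpha$ and $\rho=40\alpha'$. Suppose the same answers are $\alpha'$-accurate for both $P_X$ and $P_{X'}$. Then $|\sum_{j\in S}(X_{ji}-X'_{ji})|\le b/20$ for all $S$ and $i$. Taking $S$ to be the positions of each sign shows that each column differs in at most $b/10$ places, so $X=X'$. Accurate answers therefore identify the codeword, and (5) bounds $\mathrm{QR}(\alpha')$. Apply Theorem 1. $\square$

With $b=d$, the bound has order $\log|\mathcal U|\cdot\log|\mathcal C|/(p\epsilon)$ for fixed $\alpha$. SmallDB attains this through Theorem 1, since it gives $\mathrm{QR}(\alpha)=O(\log|\mathcal U|\log|\mathcal C|/(\alpha^3\epsilon))$ [BLR]. With $b=1$, the bound is linear in $|\mathcal C|=d+2$.

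Approximate privacy does not remove the exponential gap. Bun, Ullman and Vadhan show that estimating the $d$ means of a product distribution on $\{0,1\}^d$ to within $1/3$, under $(1,o(1/m))$-privacy, needs $m=\tilde\Omega(\sqrt d)$ draws [BUV, Section 3.2.1]. By Theorem 1, every rigid criterion over $\mathcal C_{1,d}$ then needs $n=\tilde\Omega(\sqrt d/p)$ records under $(1,o(1/n))$-privacy, for small constant $\alpha$.

## 3 Privatizing first for equal opportunity is cheap

**Theorem 2.** Let $\mathcal C$ be as in Definition 2, let $T$ be loose, and let $\alpha,\beta\in(0,1/2)$. There is an $\epsilon$-private algorithm that outputs an $\alpha$-valid database with probability at least $1-\beta$, using

$$n=O\!\left(\frac{\log(|\mathcal C|/\beta)}{p\alpha^2}+\frac{\log(|\mathcal C|/(\alpha\beta))}{p\alpha\epsilon}\right)\tag{6}$$

records. Its output always has a unique minimizer. For equal opportunity, the guarantee can also include $\Gamma\le\alpha$ on the population.

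Under a loose criterion we can perturb the error without changing the fairness constraint. This lets us remove the ties that Section 2 exploits.

**Lemma 6 (Isolating one optimum).** Let $T$ be loose. Arbitrarily close to any population there is a database on which $u$ has a unique minimizer, and that minimizer is a mixture of two members of $\mathcal C\times\mathcal C$.

**Proof.** Start with a nearby rational distribution $w$ of full support. For $T=\{R\}$, let $g(h)=R_0-R_1$ under $w$. This function is linear and vanishes on constant functions of $(x,a)$.

Let $V$ be the set of vertices of the two polytopes $\mathcal H\cap\{g\ge0\}$ and $\mathcal H\cap\{g\le0\}$. A vertex of a polytope cut by one halfspace lies on an edge of the original polytope. So every member of $V$ is a mixture of two members of $\mathcal C\times\mathcal C$.

Perturb $w$ by small positive numbers $\omega(x,a)$:

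- for TPR, add weight $\omega(x,a)$ to the record $(0,x,a)$;
- for FPR, add it to $(1,x,a)$;
- for SEL, move it from $(1,x,a)$ to $(0,x,a)$.

Let $W$ be the new total weight and $w_\omega$ the normalized distribution. In each case $g$ is unchanged.

For distinct $h,h'\in V$, the quantity $W\cdot(u(w_\omega,h)-u(w_\omega,h'))$ is affine in $\omega$. Put $c=|g(h)|-|g(h')|$. The coefficient of $\omega(x,a)$ in the three cases is

$$(h-h')(x,a)+c,\qquad -(h-h')(x,a)+c,\qquad 2(h-h')(x,a).$$

If all the coefficients vanished, then $h-h'$ would be constant. That would give $c=0$, and then $h=h'$. So each tie between members of $V$ is confined to a hyperplane of values of $\omega$.

Choose a small positive rational $\omega$ outside these finitely many hyperplanes. Then $u(w_\omega,\cdot)$ has exactly one minimizer in $V$. It is affine on each of the two polytopes, so this is also its only minimizer in $\mathcal H$. Finally, $w_\omega$ is rational, so it is a database. $\square$

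The next lemma is the learner of [CGKM], with clipped denominators so that the sensitivity bound holds on every input.

**Lemma 7 (Selection).** Let $T$ be any criterion and $\mathcal G\subset\mathcal H$ a fixed finite list. An $\epsilon$-private algorithm selects $h\in\mathcal G$ with $u(D,h)\le\min_{\mathcal G}u(D,\cdot)+3\alpha/4$, with probability at least $1-\beta$, using

$$n=O\!\left(\frac{\log(|\mathcal C|/\beta)}{p\alpha^2}+\frac{\log(|\mathcal G|/\beta)}{p\alpha\epsilon}\right).$$

**Proof.** Each empirical rate is a sum of values in $[0,1]$ over a cell or group, divided by the number $N$ of records in it. Replace $N$ by $\max(N,pn/2)$. Let $\hat u$ be the empirical error plus the value of $\Gamma$ computed from these rates.

Changing one record changes each numerator and each denominator by at most 1, and hence each rate by at most $4/(pn)$. So $\hat u$ has sensitivity at most $\Delta=9/(pn)$.

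Select $h$ with probability proportional to $\exp(-\epsilon\hat u(h)/2\Delta)$. This is $\epsilon$-private, and with probability $1-\beta/2$ the selected score is within $(2\Delta/\epsilon)\ln(2|\mathcal G|/\beta)\le\alpha/4$ of the minimum [MT].

By the Chernoff and Hoeffding bounds, with probability $1-\beta/2$ every cell has at least $pn/2$ records, and the error and rates of all members of $\mathcal C\times\mathcal C$ are within $\alpha/12$ of their population values. These quantities are affine in $h$, so the same holds on $\mathcal H$. Then $|\hat u-u(D,\cdot)|\le\alpha/4$ everywhere, and the claim follows. $\square$

**Proof of Theorem 2.** Let $k=\lceil24/\alpha\rceil$. We build a list of databases without looking at the input. For each $f,f'\in\mathcal C\times\mathcal C$ and $j\in\{1,\dots,k\}$, consider the databases whose unique minimizer is $\theta f+(1-\theta)f'$ for some $\theta\in[\frac{j-1}k,\frac jk]$. If there are any, put one on the list. Let $\mathcal G$ be the list of their minimizers. Then $|\mathcal G|\le k|\mathcal C|^4$.

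Fix $D$. Since $\mathcal H$ is compact and $u$ is jointly continuous near $D$, the following holds:

> $(*)$ On every database close enough to $D$, each minimizer is within $1/k$, in sup norm, of a minimizer of $u(D,\cdot)$.

By Lemma 6 and $(*)$, some member of $\mathcal G$ is within $2/k$ of a population minimizer. The function $u(D,\cdot)$ is 3-Lipschitz in sup norm, so this member is $\alpha/4$-optimal. Select from $\mathcal G$ by Lemma 7 and release the corresponding database. With probability at least $1-\beta$, its only minimizer is $\alpha$-optimal.

For the last claim, select with the score $\ell+2\Gamma$, which changes only the constants. By Lemma 1, population minimizers of $u$ have $\Gamma=0$. So the selected hypothesis satisfies $\ell+2\Gamma\le\mathrm{OPT}+\alpha$. Since $\ell+\Gamma\ge\mathrm{OPT}$, it has $\Gamma\le\alpha$. $\square$

This database is built for one criterion and for exact minimization. We make no claim about its size or about running time.

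## 4 The role of tie-breaking

Definition 4 covers every minimizer, because a curator does not usually control the solver. The exponential gap does not depend on an adversarial solver, but it does depend on some uncertainty about the solver.

For equalized odds over $\mathcal C_{1,d}$, define a *random-preference trainer* as follows. It finds a minimizer $(h_0,h_1)$ and forms the polytope $F$ from the proof of Lemma 5. It draws $i\in\{1,\dots,d\}$ uniformly and finds a vertex $\mu$ of $F$ that maximizes $\mu(x_i)$. It returns $(h_0,q)$, where $q$ is the mean of $\mu$. All choices except $i$ are deterministic and known to the curator.

**Theorem 3.**

(a) Let $\alpha$ be at most a small absolute constant. Suppose that an $\epsilon$-private release of synthetic data, followed by a random-preference trainer, gives an $\alpha$-optimal hypothesis with probability $0.99$ on every population. Then $n=\Omega(d/(p\alpha\epsilon))$.

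(b) For any $\mathcal C$ as in Definition 2 and any criterion, fix a deterministic trainer that is known to the curator and returns a minimizer mixing at most three rules per group. Then the number of records in (6) suffices for an $\epsilon$-private release on which this trainer is $\alpha$-optimal with probability $1-\beta$.

**Proof.** (a) Use $D_P$ with $x^+=1^d$ and $x^-=0^d$. The types are $\{\mathbf 0\}$, $\{x_1,\dots,x_d\}$ and $\{\mathbf 1\}$.

Suppose the output for index $i$ is $\alpha$-optimal. The atoms of a vertex of $F$ have affinely independent images in $\mathbb R^2$, so there are at most three. By Lemma 3, the support is $\{\mathbf 0,x_j,\mathbf 1\}$ for some $j$. If $j\ne i$, the step (2) produces a member of $F$ with positive mass on $x_i$, contradicting maximality. So $j=i$, and (4) estimates $P(x_i)$ to within $600\alpha$.

Take $P=P_X$ from Corollary 1, with $b=1$ and $\rho=1800\alpha$. Each successful index then reveals $X_i$. By Markov's inequality, with probability at least $3/4$ over the release, at most $d/25$ indices fail. Running the trainer once for every $i$ gives a string within distance $d/25$ of $X$, which identifies the codeword. The simulation in Section 2.3 therefore identifies $X$ privately from $\lceil pn\rceil$ draws, with probability at least $0.7$. Apply (5).

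(b) Describe the trainer's output by six rules and, for each of their six weights, an interval $[\frac{j-1}k,\frac jk]$ containing it. Here $k=\lceil48/\alpha\rceil$. Keep one database for each description that occurs. This gives at most $(k|\mathcal C|)^6$ databases.

Outputs with the same description are within $3/k$ of each other. By $(*)$, the output on some listed database is within $4/k$ of a population minimizer, and so is $\alpha/4$-optimal. Apply Lemma 7. $\square$

Trainers as in (b) exist by Carathéodory's theorem. Hence a curator who releases the classifier itself can meet any of the fifteen criteria at cost (6). For $\mathcal C_{1,d}$ under pure privacy, with $p$, $\epsilon$ and a small $\alpha$ fixed, the results are:

| | Release a classifier | Privatize first (Definition 4) |
|---|---|---|
| Equal opportunity | $O(\log d)$ | $O(\log d)$ |
| Equalized odds | $O(\log d)$ | $\Theta(d)$ |

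The upper bound in the last entry follows from Theorem 1 and the Laplace mechanism.

## 5 Brief summary of earlier work

**Private fair learning.** The question and the objective come from [CGKM], whose learner adapts [MT] and [KLNRS]. Jagielski et al. [J+] and Xue and Yu [XY] also release private fair classifiers directly. Hardt, Price and Srebro [HPS] observed that equalized odds can place a group strictly inside its region of achievable rates, while equal opportunity keeps it on the boundary. Our hard populations build on that picture. Lemma 1 is a version of the repair arguments in [HPS], [WGOS] and [J+].

**Synthetic data and learning.** Selecting from a fixed list of databases with the exponential mechanism is the idea of SmallDB [BLR]. Our list is indexed by trained classifiers, which removes the dependence on the universe. It is known that accurate query answers suffice for learning [BNS], and the upper bound in Theorem 1 is a routine instance. Bousquet, Livni and Moran [BLM] relate private learnability to the existence of private synthetic data accurate for a whole class.

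Li, Wang and Cheng [LWC] and Zhou et al. [Z+] bound the risk of models trained on synthetic data that preserves marginals. The latter also give a lower bound for generators of a particular form. Training on private synthetic data has been evaluated for fairness experimentally, most closely by Angelozzi and Arcolezi [AA].

**What is new.** The lower bounds for query release that we use are known or standard [HT, BUV], and so are the pivot in (2) and the use of generic perturbations to break ties. The contribution is the reduction showing that one valid database for a rigid criterion answers every query, together with the construction that avoids this cost for the loose criteria. We know of no earlier result that separates fairness criteria by the sample cost of private synthetic data.

## 6 Appendix

**Proof of Lemma 1.** Let $p'>0$ be the least cell mass. Given $h$, we construct $h'$ with

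$$\Gamma(h')=0,\qquad \ell(h')\le\ell(h)+(1-p')\Gamma(h).$$

Then $u(D,h)\ge u(D,h')+p'\Gamma(h)$, which proves the lemma. Put $t=\min_a\mathrm{TPR}_a$ and $s=\max_a\mathrm{FPR}_a$.

For equal opportunity, mix the classifier of the group $a$ with the larger true positive rate with $\mathbf 0$, until that rate is $t$. No false positive rate increases, so the error increases by at most $D_{1a}\Gamma(h)$.

For equalized odds with $t\le s$, let $h'$ be the constant $t$. If $t>s$, let $h'_a=\lambda_ah_a+c_a\mathbf 1$, where

$$\lambda_a=\frac{t-s}{\mathrm{TPR}_a-\mathrm{FPR}_a}\in(0,1],\qquad c_a=s-\lambda_a\mathrm{FPR}_a\ge0.$$

We have $\lambda_a+c_a=t+\lambda_a(1-\mathrm{TPR}_a)\le1$, so $h'\in\mathcal H$. Its rates are $(t,s)$ in both groups. In either case $h'$ is exactly fair, and the error increases by at most

$$\sum_a\Big(D_{1a}(\mathrm{TPR}_a-t)+D_{0a}(s-\mathrm{FPR}_a)\Big).$$

Each of the four differences is at most $\Gamma(h)$, and at least one is zero. $\square$
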